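\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{xrem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the power transform under stochastic correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the parabolic equation of a portfolio problem can be linearized by a power transform, its solution is an $L^p$ norm of the terminal data. We determine what is left of this formula when the correlation is stochastic and the transform is not available. The power is replaced by a function $p(x,\xi)$ of the state and of a direction. The solution lies between two variable exponent Lebesgue norms of the data, with the optimal exponents $\min_\xi p$ and $\max_\xi p$. In one-factor models these coincide. This gives a necessary and sufficient condition for solvability, and a formula for indifference prices whose error does not depend on the size of the claim. If $p$ depends on the direction, no integral formula of this kind exists. Nevertheless, two equations admit the same compactly supported singular data if and only if they have the same function $p$. We also compute the critical order of a singularity along any compact submanifold.
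\end{abstract}

\maketitle

\section{Introduction}

Investment problems in stochastic factor models lead to parabolic equations which are quadratic in the gradient. Zawisza \cite{Z} collected many of them (consumption, recursive utility, indifference pricing, quadratic hedging) in one equation, whose leading part is
\[
G_t+\tfrac12\Tr(\Sigma(x)D^2G)+\frac1{2G}\,D^*G\,A(x)\,DG+b^*(x)DG=0,\qquad G(\cdot,T)=\beta .
\]
He solved it for Lipschitz data $\beta$ which are bounded and bounded away from zero. If $A=(p-1)\Sigma$ for a constant $p>0$, the power transform of Zariphopoulou \cite{Zar} (see also \cite{Hen,MZ}) gives
\begin{equation}\label{power}
G(x,t)=\bigl(\E_{x,t}\,\beta(X_T)^p\bigr)^{1/p},
\end{equation}
where $X$ is the diffusion with coefficients $b$ and $\Sigma$. This formula says how large $G$ is and which data are admissible. The transform is lost under stochastic correlation, and in most models with several factors (\cite[Remark 3.1]{Pham}, \cite[Section 2]{Z}). However, $G(x,t)$ is still a quasi-norm of $\beta$. In this paper we ask which quasi-norm it is.

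The closest results concern exponential utility in non-Markovian models. Frei and Schweizer \cite{FS} bounded the value by \eqref{power} with two constant powers, given by global bounds on the correlation. They deduced that \eqref{power} holds with an intermediate power, which depends on the claim and is not explicit. Frei, Malamud and Schweizer \cite{FMS} obtained further one-sided bounds in the multidimensional case, in particular by a symmetrization which averages the matrix in the quadratic term. That averaging is a precursor of the trace in our Theorem \ref{manifold}.

Unbounded data are usually treated by quadratic BSDEs; see Briand and Hu \cite{BH}, Barrieu and El Karoui \cite{BE}, and Hu, Liang and Tang \cite{HLT}. These papers assume an exponential moment whose order comes from a global bound on the quadratic term. In our notation this is a moment of $\beta$ of constant order. Unless \eqref{power} applies, there is a gap between the constant order which is sufficient and the one which is necessary. To our knowledge, no exact condition was known even for one factor.

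Our answer is expressed through the function
\[
p(x,\xi)=1+\frac{\xi^*A(x)\xi}{\xi^*\Sigma(x)\xi},\qquad p_-(x)=\min_{\xi\ne0}p(x,\xi),\qquad p_+(x)=\max_{\xi\neq0}p(x,\xi).
\]
Under the assumptions of \cite{Z} on the coefficients, we prove the following.
\begin{enumerate}
\item The solution lies between Gaussian $L^{p_-(\cdot)}$ and $L^{p_+(\cdot)}$ norms of $\beta$ (Theorem \ref{main}). The exponents are evaluated at the terminal state. The correlation met along the way affects only the constants.
\item Two equations have comparable solutions, uniformly over data supported in any fixed compact set, if and only if they have the same function $p$ (Theorem \ref{classification}).
\item The exponents $p_\pm$ cannot be improved at any point. Where they differ, the solution is not comparable with any Musielak--Orlicz norm (Theorem \ref{sharp}).
\item Along a compact submanifold, the critical order of a singularity of $\beta$ is the minimum of an explicit trace (Theorem \ref{manifold}).
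\item If $p=p(x)$, as in every one-factor model, the problem has a positive solution near the terminal time if and only if $\int\beta(y)^{p(y)}e^{-a|y|^2}dy<\infty$ for some $a$ (Theorem \ref{solvability}).
\item In one-factor models, the indifference price of a claim supported in a fixed ball is the root of an explicit scalar equation, up to an error which is uniform in the claim (Corollary \ref{price}).
\end{enumerate}

The proofs rest on two observations. First, a power transform with a variable exponent makes an error which is polynomial in $\log G$, and a Harnack inequality makes this error integrable in time. Second, two equations with the same function $p$ generate commuting flows once their coefficients are frozen. Stochastic control estimates then show that the true commutators are summable over dyadic time scales. Commuting Hamilton--Jacobi flows are familiar from first order multi-time equations \cite{LR}. The Harnack inequality and the control representation are classical tools.

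Section 2 introduces the equation and its solution operator. The estimates are proved in Section 3 and the main theorems in Section 4. Section 5 adds the lower order terms and treats measurable data and indifference prices.

\section{The equation}

For a symmetric matrix $N$ we write $N[\xi]=\xi^*N\xi$. Let $L=\frac12\Tr(\Sigma(x)D^2)+b^*(x)D$. The equation of \cite{Z} is
\begin{equation}\label{full}
G_t+LG+\frac1{2G}A(x)[DG]+\theta(1-k)G^k+h(x)G=0,\qquad (x,t)\in\R^n\times[0,T),
\end{equation}
with $G(\cdot,T)=\beta$, $\theta\ge0$ and $k\in\R$. We consider three conditions.

\emph{A1)} The functions $b$ and $h$ are Lipschitz, and $h$ is bounded.

\emph{A2)} The function $\beta$ is Lipschitz and bounded, and $\inf\beta>0$.

\emph{A3)} The matrices $\Sigma$ and $A$ are symmetric, bounded and Lipschitz. Both $\Sigma$ and $Q:=\Sigma+A$ are uniformly positive definite.

Condition A3 is equivalent to (A3$'$) of \cite{Z} and is implied by (A3) of that paper. We always assume A1 and A3. If A2 holds too, then by \cite[Theorem 4.1]{Z} equation \eqref{full} has, for every $T$, a positive classical solution which is continuous up to $t=T$ and bounded together with its gradient.

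Fix $\Lambda\ge1$ which bounds $|b(0)|$ and the Lipschitz constants of $b,\Sigma,Q$, and for which $\Lambda^{-1}I\le\Sigma,Q\le\Lambda I$. Then $p(x,\xi)=Q(x)[\xi]/\Sigma(x)[\xi]$, the functions $p_\pm$ are Lipschitz, and
\[
q:=\Lambda^{-2}\le p_-\le p_+\le P:=\Lambda^2 .
\]

To see the financial meaning of $p$, take zero interest, normalized asset returns $\lambda(X_t)dt+dW^1_t$, and factors
\begin{equation}\label{market}
dX_t=g(X_t)dt+a_1(X_t)dW^1_t+a_2(X_t)dW^2_t .
\end{equation}
Here $W^1,W^2$ are independent Brownian motions, all coefficients are Lipschitz, $\lambda,a_1,a_2$ are bounded, and $a_2a_2^*$ is uniformly positive definite. An investor with utility $-e^{-\gamma v}$, wealth $v$ and a bounded Lipschitz liability $\varphi(X_T)$ has the value function $-e^{-\gamma v}G$ (cf.\ \cite{HIM}), where $G$ solves \eqref{full} with
\[
\Sigma=a_1a_1^*+a_2a_2^*,\quad A=-a_1a_1^*,\quad b=g-a_1\lambda,\quad h=-\tfrac12|\lambda|^2,\quad\theta=0,\quad\beta=e^{\gamma\varphi}.
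\]
Thus $p=1-\rho^2$, where $\rho^2(x,\xi)=|a_1^*(x)\xi|^2/\Sigma(x)[\xi]$ is the fraction of the variance of $\xi^*dX$ that can be hedged.

Until Section 5 we take $\theta=0$ and $h=0$, and we use the time to maturity $s$ as the time variable. The equation becomes
\begin{equation}\label{eq}
G_s=LG+\frac1{2G}A[DG],\qquad\text{or}\qquad u_s=Lu+\tfrac12Q[Du]\quad\text{for }u=\log G .
\end{equation}
Its subsolutions and supersolutions are understood to be positive $C^{2,1}$ functions $G$. For $a>0$, the function $H=G^a$ satisfies
\begin{equation}\label{H}
H_s=LH+\frac1{2H}\bigl(a^{-1}Q-\Sigma\bigr)[DH].
\end{equation}
Hence $G^q$ is a supersolution and $G^P$ is a subsolution of the linear equation $H_s=LH$. Conversely, if $H>0$ solves the linear equation, then $H^{1/q}$ is a subsolution and $H^{1/P}$ is a supersolution of \eqref{eq}.

\begin{lem}\label{comparison}
{\rm(a)} If $G_1,G_2$ are supersolutions of \eqref{eq}, then so is $(G_1^q+G_2^q)^{1/q}$.

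{\rm(b)} Let $O$ be relatively open in $\R^n\times(0,t]$. Let $G_1$ be a bounded subsolution and $G_2$ a supersolution in $O$, both continuous on $\overline O$. If $G_1\le G_2$ on $\overline O\setminus O$, then $G_1\le G_2$ in $O$.
\end{lem}

\begin{proof}
For $a=q$ the last term of \eqref{H} is convex and positively homogeneous in $(H,DH)$, hence subadditive. This proves (a).

For large $K$, the function $e^{Ks}(1+|x|^2)$ is a supersolution of \eqref{H} with $a=q$. Put $G^\eps=e^{\eps s}(G_2^q+\eps e^{Ks}(1+|x|^2))^{1/q}$. If $G_1/G^\eps$ exceeds $1$ somewhere, it attains its maximum at a point of $O$. The two logarithms have the same gradient there, so $0\le(\partial_s-L)\log(G_1/G^\eps)\le-\eps$, a contradiction. Letting $\eps\to0$ proves (b).
\end{proof}

We use two standard facts. Let $\sigma=\Sigma^{1/2}$, let $X^x$ solve $dX=b(X)ds+\sigma(X)dW$ with $X_0=x$, and let $\Theta_s$ be the flow of the vector field $b$. By \cite[Theorem 1.1]{DM} (see also \cite{MPZ}), for $0<s\le T$ the density $f_s(x,\cdot)$ of $X_s^x$ satisfies
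\begin{equation}\label{gauss}
C^{-1}s^{-n/2}e^{-C|y-\Theta_s(x)|^2/s}\le f_s(x,y)\le Cs^{-n/2}e^{-|y-\Theta_s(x)|^2/(Cs)},\qquad C=C(n,\Lambda,T).
\end{equation}
Next, a family of solutions of \eqref{full} which is locally uniformly bounded above and away from zero is precompact in $C^{2,1}_{\rm loc}$. This follows from the interior estimates in \cite[Chapters IV and V]{LSU}.

For $\beta$ satisfying A2, let $S_s\beta$ be the bounded solution of \eqref{eq} with $S_0\beta=\beta$. By Lemma \ref{comparison}, $S$ is a monotone, positively homogeneous semigroup which preserves constants, and
\begin{gather}
\bigl(\E\,\beta(X_s^x)^q\bigr)^{1/q}\le S_s\beta(x)\le\bigl(\E\,\beta(X^x_s)^P\bigr)^{1/P},\label{crude}\\
\beta^q\le\sum_j\beta_j^q\quad\Longrightarrow\quad(S_s\beta)^q\le\sum_j(S_s\beta_j)^q.\label{subadd}
\end{gather}
Inequality \eqref{crude} is the form which the bounds of \cite{FS} take in our setting.

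Let $\cL$ be the set of bounded nonnegative Lipschitz functions. For $\beta\in\cL$, the functions $S_s(\beta\vee\eps)$ converge uniformly as $\eps\to0$, by \eqref{subadd}. We call the limit $S_s\beta$. Unless $\beta\equiv0$, it is positive for $s>0$ by \eqref{crude}, and it is a classical solution there. For lower semicontinuous (l.s.c.) $\beta:\R^n\to[0,\infty]$ we put
\[
S_s\beta=\sup\{S_s\beta':\ \beta'\in\cL\text{ has compact support},\ \beta'\le\beta\}.
\]
By \eqref{crude} and \eqref{subadd}, this agrees with the previous definition on $\cL$. By Dini's theorem, \eqref{subadd} holds for countably many l.s.c.\ functions.

Finally, for a positive function $r$ and a measure $\mu$, the Luxemburg (quasi-)norm is
\[
\|\beta\|_{r,\mu}=\inf\Bigl\{\lambda>0:\ \int(|\beta(y)|/\lambda)^{r(y)}\mu(dy)\le1\Bigr\};
\]
see \cite{DHHR}. We write $\|\beta\|_{r,B}$ when $\mu$ is the normalized Lebesgue measure on a ball $B$. If $q\le r\le P$, the integral $\int|\beta|^rd\mu$ lies between $\|\beta\|_{r,\mu}^q$ and $\|\beta\|_{r,\mu}^P$.

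\section{Local and stochastic estimates}

The constants $C,c>0$ may change from line to line and never depend on $\beta$. We write $\asymp$ for two-sided bounds with such constants. Balls are open, and $2B$ is the ball concentric with $B$ of twice the radius.

We start with a Harnack inequality.

\begin{lem}\label{harnack}
For $R,t>0$ there are $C,m>0$, depending only on $n,\Lambda,R,t$, such that for all $\beta\in\cL$ and $|x|,|y|\le R$,
\begin{align}
S_s\beta(y)&\le C\,S_{s+r^2}\beta(y')&&\text{if }|y-y'|\le r\le\min(1,\sqrt s),\label{step}\\
S_s\beta(y)&\le Cs^{-m}S_t\beta(x)&&\text{if }0<s\le t/2.\label{chain}
\end{align}
\end{lem}

\begin{proof}
Since $\Sigma$ is Lipschitz, $L$ can be written in divergence form with locally bounded coefficients. We use two linear estimates from \cite{Tru} and \cite[Chapter VI]{Lie}. The value of a nonnegative subsolution at the top centre of a parabolic cylinder is at most a constant times its $L^a$ mean over the cylinder, for any $a>0$. The $L^1$ mean of a nonnegative supersolution is at most a constant times its infimum over a later cylinder of comparable size.

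Let $G=S_\cdot\beta$ and $Z=B(y,r)\times(s-r^2/2,s)$. Apply the first estimate to $G^P$ with $a=q/P$, and the second to $G^q$. This gives
\[
G(y,s)^q\le\frac C{|Z|}\int_ZG^q\le C\,G(y',s+r^2)^q,
\]
which is \eqref{step}. One passes from $(y,s)$ to $(y,t/2)$ in $O(1+\log(t/s))$ such steps, and then to $(x,t)$ in a bounded number of steps. This proves \eqref{chain}.
\end{proof}

The next lemma shows that, up to constants, only the coefficients near the support of $\beta$ matter.

\begin{lem}\label{local}
Fix $B=B(z,r)$, $x\in\R^n$ and $t>0$. There are $C,m,s_0>0$, depending only on $n,\Lambda,r,t$ and a bound for $|x|+|z|$, with the following properties. Let $\beta\in\cL$ vanish outside $B$, and let $N=S_t\beta(x)$.
\begin{enumerate}[\rm(a)]
\item For $0<s\le t/2$ we have $S_s\beta\le Cs^{-m}N$ on $\R^n$, and $S_s\beta\le CsN$ outside $2B$.
\item If $\overline G$ is a supersolution in $2B\times(0,s_0]$, continuous on the closure, and $\overline G(\cdot,0)\ge\beta$, then $N\le C\sup_{2B}\overline G(\cdot,s_0)$.
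\item If $\widetilde S$ is the solution operator of another equation with the same bound $\Lambda$ and the same coefficients on $2B$, then $N\asymp\|\widetilde S_1\beta\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $N=1$. Let $G=S_\cdot\beta$.

(a) By \eqref{chain}, $G\le Cs^{-m}$ on $3B$. Take $y\in\partial(2B)$. On $B(y,r)$ define $\zeta=r^2-|\cdot-y|^2$ and $\Psi=s^{-mP}e^{-\eps\zeta^2/s}$. Then
\[
\frac{(\partial_s-L)\Psi}{\Psi}=\frac{\eps\zeta^2}{s^2}\bigl(1-2\eps\Sigma[D\zeta]\bigr)+\frac{\eps L(\zeta^2)-mP}{s}.
\]
Choose $\eps$ small and then $K$ large, so that this is nonnegative on $\{\zeta^2>Ks\}$. On $\{\zeta^2\le Ks\}$, which contains the lateral boundary, we have $G^P\le C\Psi$. Also $G\to0$ uniformly on $B(y,r)$ as $s\to0$. The linear maximum principle gives $G^P\le C\Psi$ on $B(y,r)\times(0,t/2]$. In particular $G(y,s)\le Cs^{-m}e^{-c/s}\le Cs$. Comparison with constants extends this bound from $\partial(2B)$ to the exterior of $2B$.

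(b) Choose $s_0\le t/2$ so that $G^q\le\frac12$ outside $2B$ for $s\le s_0$. Lemma \ref{comparison} gives $G^q\le\overline G^q+\frac12$ in $2B\times(0,s_0]$. On the other hand $\|G(\cdot,s_0)\|_\infty\ge N=1$, so $\sup_{2B}G(\cdot,s_0)\ge1$.

(c) The norm $\|S_s\beta\|_\infty$ is nonincreasing in $s$, and $(x,t)$ in (a) is arbitrary. Hence $S_t\beta(x)\asymp\|S_s\beta\|_\infty$ for any fixed $x,t,s$, and the same holds for $\widetilde S$. Apply (b) with $\overline G=\widetilde S_\cdot\beta$, and then exchange the two equations.
\end{proof}

We now apply the power transform with a variable exponent.

\begin{prop}\label{unit}
Let $B=B(0,1)$, $x\in B$ and $t\in\{1,2\}$. If $\beta\in\cL$ vanishes outside $B$, then
\[
C^{-1}\|\beta\|_{p_-,B}\le S_t\beta(x)\le C\|\beta\|_{p_+,B},\qquad C=C(n,\Lambda).
\]
\end{prop}

\begin{proof}
Normalize $S_t\beta(x)=1$. It suffices to show that $\int\beta^{p_+}dy\ge c$ and $\int\beta^{p_-}dy\le C$. We treat both signs together. Let $\chi_r$ be a smooth mollifier supported in $B(0,r)$, and put
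\[
\pi(\cdot,s)=p_\pm*\chi_{\sqrt s}\pm(1+\Lip p_\pm)\sqrt s .
\]
For $s\le s_1$, where $s_1=s_1(n,\Lambda)\le\frac12$ is small, we have
\[
q/2\le\pi\le2P,\qquad\pm(\pi-p_\pm)\ge\sqrt s,\qquad|D\pi|\le C,\qquad|\pi_s|+|D^2\pi|\le Cs^{-1/2}.
\]
Let $u=\log S_\cdot\beta$ and $v=e^{\pi u}$. The function $v$ is continuous up to $s=0$, where it equals $\beta^{p_\pm}$. From \eqref{eq},
\[
\frac{(\partial_s-L)v}{v}=\frac\pi2(Q-\pi\Sigma)[Du]-(1+\pi u)\,D^*\pi\,\Sigma\,Du-\frac{u^2}2\Sigma[D\pi]+u(\pi_s-L\pi).
\]
Since $\pm(Q-\pi\Sigma)\le-\sqrt s\,\Sigma$, Young's inequality removes $Du$ and gives
\[
\pm(\partial_s-L)v\le Cs^{-1/2}(1+u^2)v\qquad\text{in }2B\times(0,s_1].
\]
Where $u\le0$, we have $(1+u^2)v\le C$. Where $u>0$, Lemma \ref{local}(a) gives $u\le C\log(1/s)$. Therefore $\pm(\partial_s-L)v\le C_1s^{-3/4}(v+1)$, and
\[
\pm(\partial_s-L)V\le0\qquad\text{for }V=(v+1)\exp(\mp4C_1s^{1/4}).
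\]
Using Lemma \ref{local}(a), we decrease $s_1$ so that $\exp(4C_1s_1^{1/4})\le\frac43$, and $v\le\frac18$ outside $2B$ for $s\le s_1$.

Take the upper sign. The maximum principle in $2B$ and \eqref{gauss} give
\[
V(y,s_1)\le\tfrac98+\E\,\beta^{p_+}(X^y_{s_1})\le\tfrac98+C\int\beta^{p_+}dy',\qquad y\in2B .
\]
As $\|S_{s_1}\beta\|_\infty\ge1$, the supremum of the left side over $2B$ is at least $\frac32$. Hence $\int\beta^{p_+}dy\ge c$.

Take the lower sign. Then $V$ dominates the solution of the linear equation in $2B$ with zero boundary values and initial value $\beta^{p_-}$. At time $s_1$ the Green function of this problem is at least $c(n,\Lambda)$ on $B\times B$, by Aronson's interior lower bound \cite{Aro}. Thus $c\int\beta^{p_-}dy\le V(0,s_1)$, and $V(0,s_1)\le C$ by Lemma \ref{local}(a).
\end{proof}

Thin sets detect the dependence of $p$ on the direction. For a subspace $\mathcal V\ne\{0\}$ of $\R^n$, let $\mathsf n$ be a matrix whose columns form a basis of $\mathcal V$, and put
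\begin{equation}\label{dim}
d(z,\mathcal V)=\Tr\bigl[(\mathsf n^*\Sigma(z)\mathsf n)(\mathsf n^*Q(z)\mathsf n)^{-1}\bigr].
\end{equation}
This does not depend on the basis, and $d(z,\R\xi)=1/p(z,\xi)$.

\begin{prop}\label{tube}
Let $\Phi$ be a $C^2$ map from a neighbourhood of $z$ to $\R^l$, of rank $l$ at $z$. Let $d=d(z,\mathcal V)$, where $\mathcal V$ is spanned by the gradients of the components of $\Phi$ at $z$. Fix $x\in\R^n$ and $t,\eta>0$. For every sufficiently small $\delta>0$ there is $\eps_0>0$ such that the sets
\[
E_\eps(z')=\{y\in B(z,\delta):|\Phi(y)-\Phi(z')|<\eps\},\qquad z'\in B(z,\delta/2),\quad0<\eps<\eps_0,
\]
satisfy $\eps^{d+\eta}\le S_t\one_{E_\eps(z')}(x)\le\eps^{d-\eta}$.
\end{prop}

\begin{proof}
Composing $\Phi$ with an invertible matrix changes $\eps$ only by bounded factors. So we may assume that $D\Phi\,Q\,D\Phi^*=I$ at $z$, where $D\Phi$ is the Jacobian matrix. Let $\phi=\frac12|\Phi-\Phi(z')|^2$, and fix a small $\kappa>0$. If $\delta$ is small, then on $B(z,2\delta)$
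\[
\bigl|\tfrac12Q[D\phi]-\phi\bigr|\le\kappa\phi,\qquad|2L\phi-d|\le\kappa .
\]
For positive parameters $a,\omega,\eps_1$ define
\[
w=-\frac{a\phi}{s+\eps_1^2}-\frac\omega2\log\Bigl(1+\frac s{\eps_1^2}\Bigr).
\]
For every $\lambda>0$,
\begin{equation}\label{w}
w_s-Lw-\frac\lambda2Q[Dw]=\frac{a\bigl(\phi-\frac{\lambda a}2Q[D\phi]\bigr)}{(s+\eps_1^2)^2}+\frac{2aL\phi-\omega}{2(s+\eps_1^2)}.
\end{equation}

\emph{Upper bound.} Take $\lambda=1$, $a=(1+\kappa)^{-1}$, $\omega=a(d-\kappa)$ and $\eps_1=\eps$. Then \eqref{w} is nonnegative, and $e^{w+1/2}\ge1$ on $E_\eps(z')$ at $s=0$. Lemma \ref{local}(b) gives $S_t\one_{E_\eps(z')}(x)\le C\eps^\omega$.

\emph{Lower bound.} Take $\lambda=1-\kappa$, $a=(1-\kappa)^{-2}$, $\omega=a(d+\kappa)$ and $\eps_1=\eps/\ell$, where $\ell=\log(1/\eps)\geq 1$. Now \eqref{w} is nonpositive. Let $\psi=\ell^2|\cdot-z'|^2$. Since
\[
Q[Dw-D\psi]\ge(1-\kappa)Q[Dw]-\kappa^{-1}Q[D\psi],
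\]
the function $\underline G=\exp(w-\psi-C\ell^4s)$ is a subsolution in $B(z',\delta/4)$, for a suitable $C$ independent of $\eps$.

Choose $\beta\in\cL$ with $\beta\le\one_{E_\eps(z')}$, and with $\beta=1$ at the points of $B(z',\delta/4)$ where $|\Phi-\Phi(z')|\le\eps/2$. We have $\underline G\le1$. At the other points of this ball, $\underline G(\cdot,0)\le e^{-\ell^2/8}$. On its boundary, $\underline G\le e^{-\ell^2\delta^2/16}$. So Lemma \ref{comparison} gives $\underline G^q\le(S_s\beta)^q+e^{-c\ell^2}$.

At the point $(z',\ell^{-4})$ we have $\underline G\ge c\eps^\omega$. Hence $S_{\ell^{-4}}\beta(z')\ge c\eps^\omega$ for small $\eps$, and \eqref{chain} gives $S_t\beta(x)\ge c\ell^{-4m}\eps^\omega$.

In both cases $\omega\to d$ as $\kappa\to0$, which completes the proof.
\end{proof}

In the rest of this section we assume that $|b|\le\Lambda$ on $\R^n$. The assumptions are then invariant under translations, and all constants depend only on $n$ and $\Lambda$. For bounded Lipschitz $f$ put $U_tf=\log S_te^f$. The operators $U_t$ are contractions in the supremum norm, and $\inf f\le U_tf\le\sup f$. Let $U^z$ be the semigroup with the constant coefficients $\Sigma(z),Q(z)$ and zero drift.

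We use the control representation of $U$ (see \cite{FSo}). Put $\Gamma(y,\alpha)=\frac12Q(y)^{-1}[\alpha-b(y)]$, so that $\max_\alpha(\alpha^*\xi-\Gamma(y,\alpha))=b^*\xi+\frac12Q[\xi]$. Let $dX=\alpha\,ds+\sigma(X)dW$ and $X_0=x$, where $J=\int_0^t|\alpha_s|^2ds$ is integrable. By It\^o's formula,
\begin{equation}\label{control}
U_tf(x)\ge\E\Bigl[f(X_t)-\int_0^t\Gamma(X_s,\alpha_s)ds\Bigr].
\end{equation}
Equality holds for the bounded feedback $\alpha_s=(b+Q\,DU_{t-s}f)(X_s)$, for which a weak solution exists by Girsanov's theorem.

Suppose that $t\le1$, $\ell\ge1$ and $\osc f:=\sup f-\inf f\le\ell$. For the optimal control,
\[
\E\Bigl[\int_s^t\Gamma(X_r,\alpha_r)dr\Bigm|\mathcal F_s\Bigr]=\E[f(X_t)\mid\mathcal F_s]-U_{t-s}f(X_s)\le\ell .
\]
So $\E[\int_s^t|\alpha_r|^2dr\mid\mathcal F_s]\le C\ell$. Writing $J^2=2\int_0^t|\alpha_s|^2\int_s^t|\alpha_r|^2dr\,ds$, we obtain the usual energy estimates
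\begin{equation}\label{energy}
\E J^2\le C\ell^2,\qquad\E\sup_{s\le t}|X_s-x|^2\le C\ell t .
\end{equation}

\begin{lem}\label{coupling}
Let $0<t\le1$, $\ell\ge1$ and $\osc f\le\ell$.
\begin{enumerate}[\rm(a)]
\item We have $\Lip(U_tf)\le C\ell/\sqrt t$.
\item If also $\Lip f\le\ell/\sqrt t$, then $|U_tf(x)-U^z_tf(x)|\le C\ell\,(|x-z|+\sqrt{\ell t})$ for all $x,z$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We force two trajectories to meet at time $t$, in the spirit of \cite{Wang}. Let $(X,\alpha)$ be optimal from $x$, and let $|x-y|\le\sqrt t$. Solve
\[
dZ_s=\frac{\sigma(X_s+(t-s)Z_s)-\sigma(X_s)}{t-s}\,dW_s,\qquad Z_0=\frac{y-x}t .
\]
The coefficient is uniformly Lipschitz in $Z$ and vanishes at $Z=0$. So $\bar Z=\sup_{s<t}|Z_s|$ satisfies $\E\bar Z^2\le C|x-y|^2/t^2$. The process $Y_s=X_s+(t-s)Z_s$ satisfies $dY=(\alpha-Z)ds+\sigma(Y)dW$, $Y_0=y$ and $Y_t=X_t$. By \eqref{control} and \eqref{energy},
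\begin{align*}
U_tf(x)-U_tf(y)&\le\E\int_0^t\bigl(\Gamma(Y,\alpha-Z)-\Gamma(X,\alpha)\bigr)ds\\
&\le C\,\E\bigl[t\bar Z(1+J)+\bar Z\sqrt{tJ}+t\bar Z^2\bigr]\le C\ell|x-y|/\sqrt t .
\end{align*}

(b) Let $\alpha$ be optimal from $x$ for either of the two problems. Use it in both, by setting $dX=\alpha\,ds+\sigma(X)dW$ and $dX^z=\alpha\,ds+\sigma(z)dW$. Put $\delta=|x-z|+\sqrt{\ell t}$ and $\bar X=\sup_{s\le t}|X_s-z|$. The bound on $J$ gives $\E\bar X^2\le C\delta^2$, and hence $\E|X_t-X^z_t|\le C\sqrt t\,\delta$. So the expected terminal rewards differ by at most $C\ell\delta$. The expected running costs differ by at most $C\,\E[\bar XJ+\sqrt{tJ}+t]\le C\ell\delta$. Now apply \eqref{control}.
\end{proof}

Primes will denote the objects attached to a second equation which satisfies the same assumptions.

\begin{lem}\label{commutator}
Suppose that $p\equiv p'$. If $0<t\le1$, $\ell\ge1$, $\osc f\le\ell$ and $\Lip f\le\ell/\sqrt t$, then
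\[
\|U_tU'_tf-U'_tU_tf\|_\infty\le C\ell^{3/2}\sqrt t .
\]
\end{lem}

\begin{proof}
Fix $z$. We first show that $U^z$ and $U'^z$ commute. At $z$ we have the polynomial identity $Q[\xi]\,\Sigma'[\xi]=Q'[\xi]\,\Sigma[\xi]$. For $n\ge2$ a positive definite quadratic form is irreducible over $\R$, so $\Sigma[\xi]$ divides $Q[\xi]$ or $\Sigma'[\xi]$. For $n=1$ this is trivially true.

In the first case $Q=a\Sigma$ and $Q'=a\Sigma'$ for one number $a>0$. Both frozen semigroups then act on $e^{af}$ by Gaussian convolution, so they commute. In the second case $(\Sigma',Q')=a(\Sigma,Q)$. Then $U'^z_t=U^z_{at}$, and they commute again.

Let $g=U'_tf$ and $g^z=U'^z_tf$. By Lemma \ref{coupling}(a), part (b) of that lemma applies to $g$ with $C\ell$ in place of $\ell$. Hence $|U_tg(z)-U^z_tg(z)|\le C\ell^{3/2}\sqrt t$. If $X$ is optimal for $U^z_tg(z)$, then \eqref{control}, Lemma \ref{coupling}(b) and \eqref{energy} give
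\[
U^z_tg(z)-U^z_tg^z(z)\le\E(g-g^z)(X_t)\le C\ell\,\E\bigl(|X_t-z|+\sqrt{\ell t}\bigr)\le C\ell^{3/2}\sqrt t .
\]
The same holds with $g$ and $g^z$ exchanged. So $U_tU'_tf(z)$ is within $C\ell^{3/2}\sqrt t$ of $U^z_tU'^z_tf(z)$. By symmetry and the first part of the proof, so is $U'_tU_tf(z)$.
\end{proof}

\begin{prop}\label{global}
If both drifts are bounded by $\Lambda$ and $p\equiv p'$, then $\|S_1\beta\|_\infty\asymp\|S'_1\beta\|_\infty$ for all $\beta\in\cL$.
\end{prop}

\begin{proof}
Let $\|S'_1\beta\|_\infty=1$ and $\|S_1\beta\|_\infty=e^{-\lambda}$, with $\lambda\ge2$. By symmetry and homogeneity, it suffices to prove that $\lambda\le C$. Put $f=\log(\beta\vee e^{-\lambda})$. By \eqref{subadd} and \eqref{chain}, for $s\le\frac12$,
\begin{equation}\label{osc}
-\lambda\le U_sf\le-\lambda+C\log(1/s),\qquad-\lambda\le U'_sf\le C\log(1/s).
\end{equation}
Let $\ell_s=C(\lambda+\log(1/s))$ with $C$ large. By \eqref{osc} at time $s/2$ and Lemma \ref{coupling}(a), the functions $U_sf$, $U'_sf$ and $U'_sU_sf$ have oscillation at most $\ell_s$ and Lipschitz constant at most $\ell_s/\sqrt s$.

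Let $\Delta(s)=\|U'_sU_sf-U_sU'_sf\|_\infty$. Write $\mathsf a=U_s$ and $\mathsf b=U'_s$, and pass from $U'_{2s}U_{2s}f$ to $U_{2s}U'_{2s}f$ by four exchanges:
\[
\mathsf{bbaa}f\ \to\ \mathsf{baba}f\ \to\ \mathsf{abba}f\ \to\ \mathsf{abab}f\ \to\ \mathsf{aabb}f .
\]
The exchanged pair acts on $\mathsf af$, $\mathsf{ba}f$, $f$ and $\mathsf bf$, respectively. All the operators are contractions, so Lemma \ref{commutator} gives
\[
\Delta(2s)\le\Delta(s)+C\ell_s^{3/2}\sqrt s .
\]
Since $f$ is bounded and Lipschitz, \eqref{crude} shows that $U_sf$ and $U'_sf$ tend to $f$ uniformly as $s\to0$. Thus $\Delta(0+)=0$. For $t=\lambda^{-3}$ we obtain
\[
\Delta(t)\le C\sum_{j\ge1}(\lambda+j)^{3/2}\,2^{-j/2}\lambda^{-3/2}\le C .
\]

By \eqref{osc}, $\sup U'_tU_tf\le\sup U_tf\le-\lambda+C\log\lambda$. On the other hand $\|S'_{t/2}e^f\|_\infty\ge1$. By \eqref{step}, $S'_te^f\ge c$ on some ball of radius $\sqrt{t/2}$. By \eqref{crude} and \eqref{gauss}, $U_tU'_tf\ge-C$ at the centre of this ball. Therefore $\lambda\le C\log\lambda+C$, and $\lambda$ is bounded.
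\end{proof}

\section{Main theorems}

Let $\cN^\nu_{x,s}$ be the Gaussian measure with mean $\Theta_s(x)$ and covariance $\nu sI$. The first theorem replaces formula \eqref{power}.

\begin{thm}\label{main}
There are $C,\nu\ge1$, depending only on $n,\Lambda,T$, such that for all l.s.c.\ $\beta\ge0$, $x\in\R^n$ and $0<s\le T$,
\[
K^{-1}\,\|\beta\|_{p_-,\,\cN^{1/\nu}_{x,s}}\le S_s\beta(x)\le K\,\|\beta\|_{p_+,\,\cN^{\nu}_{x,s}},\qquad K=C\bigl(1+\sqrt s\,|b(x)|\bigr)^C .
\]
\end{thm}

\begin{proof}
By monotone convergence we may assume that $\beta\in\cL$ has compact support. Write $\Theta=\Theta_s(x)$ and $\kappa=1+\sqrt s|b(x)|$.

\emph{Step 1: one small ball.} Let $B=B(y,r)$, where $r^2\le s/2$ and $r|b(y)|\le1$. We claim that if $\beta$ vanishes outside $B$, then
\begin{equation}\label{oneball}
c\,(r/\sqrt s)^ne^{-C|y-\Theta|^2/s}\,\|\beta\|^q_{p_-,B}\le S_s\beta(x)^q\le Ce^{-c|y-\Theta|^2/s}\,\|\beta\|^q_{p_+,B}.
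\end{equation}
The function $(z,\tau)\mapsto S_{r^2\tau}\beta(y+rz)$ solves \eqref{eq} with coefficients $\Sigma(y+rz)$, $Q(y+rz)$ and $rb(y+rz)$. These satisfy our standing bounds with a constant depending only on $\Lambda$ and $T$. So Proposition \ref{unit} with $t=1$ gives $S_{r^2}\beta\ge c\|\beta\|_{p_-,B}$ on $B$. Since $(S_\cdot\beta)^q$ is a supersolution of the linear equation,
\[
S_s\beta(x)^q\ge c\,\|\beta\|^q_{p_-,B}\,\mathbb P(X^x_{s-r^2}\in B).
\]
Moreover $|\Theta_{s-r^2}(x)-y|\le C|\Theta-\Theta_{r^2}(y)|\le C(|\Theta-y|+r)$. The lower bound in \eqref{oneball} now follows from \eqref{gauss}.

Proposition \ref{unit} and Lemma \ref{local}(a), both with $t=2$, give $S_\cdot\beta\le C\|\beta\|_{p_+,B}$ on the top and on the lateral side of $Z=\overline{2B}\times[0,r^2]$. Let $H(x',\tau)=\E\chi(X^{x'}_\tau)$, where $\chi$ is continuous and $\one_{3B}\le\chi\le\one_{4B}$. On $Z$ we have $|\Theta_\tau(x')-x'|\le C\sqrt\tau$, so $H\ge c$ there by \eqref{gauss}. Comparison in the complement of $Z$ gives $S_s\beta(x)\le C\|\beta\|_{p_+,B}H(x,s)^{1/P}$. Another use of \eqref{gauss} proves \eqref{oneball}.

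\emph{Step 2: a covering.} For $i\in\mathbb Z^n$, let $I_i$ be the cube of side $\sqrt s$ centred at $\Theta+\sqrt s\,i$. Since $|b(\Theta)|\le e^{\Lambda s}|b(x)|$, we have $\sqrt s|b|\le C\kappa(1+|i|)$ on $I_i$. Divide $I_i$ into $N_i^n$ equal cubes, where $N_i=\lceil C_0\kappa(1+|i|)\rceil$. To each small cube attach the concentric ball $B$ of radius $\sqrt{ns}/N_i$. Attach also a Lipschitz function $0\le\zeta_B\le\one_B$ which equals $1$ on the small cube. For $C_0$ large, Step 1 applies to each $\zeta_B\beta$. On the balls attached to $I_i$,
\[
\tfrac12|i|^2-C\le|\cdot-\Theta|^2/s\le2|i|^2+C .
\]

Suppose that $\|\beta\|_{p_+,\cN^\nu_{x,s}}=1$. The mean of $\beta^{p_+}$ over such a ball is at most $C_\nu N_i^ne^{|i|^2/\nu}$, and hence so is $\|\zeta_B\beta\|^q_{p_+,B}$. By \eqref{subadd} and \eqref{oneball}, for large $\nu$,
\[
S_s\beta(x)^q\le C_\nu\sum_iN_i^{2n}e^{(1/\nu-c)|i|^2}\le C_\nu\kappa^{2n}.
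\]

Suppose instead that $S_s\beta(x)=1$. By monotonicity and \eqref{oneball}, $\|\zeta_B\beta\|^q_{p_-,B}\le CN_i^ne^{C|i|^2}$. So the mean of $\beta^{p_-}$ over $I_i$ is at most $CN_i^{nP/q}e^{C|i|^2}$. For large $\nu$,
\[
\int\beta^{p_-}d\cN^{1/\nu}_{x,s}\le C_\nu\sum_iN_i^{nP/q}e^{(C-\nu/4)|i|^2}\le C_\nu\kappa^{nP/q}.
\]
Both inequalities of the theorem follow by homogeneity.
\end{proof}

In the remaining theorems of this section, $x\in\R^n$ and $t>0$ are arbitrary but fixed. The next one says that the function $p$ determines the local class of admissible data and is determined by it.

\begin{thm}\label{classification}
Consider two equations \eqref{eq} satisfying A1 and A3, and an open set $O\subset\R^n$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $p(z,\xi)=p'(z,\xi)$ for all $z\in O$ and $\xi\ne0$.
\item For each compact $F\subset O$, we have $S_t\beta(x)\asymp S'_t\beta(x)$ uniformly over l.s.c.\ $\beta\ge0$ vanishing outside $F$.
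\item For each l.s.c.\ $\beta\ge0$ with compact support in $O$, the value $S_t\beta(x)$ is finite if and only if $S'_t\beta(x)$ is finite.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). It suffices to prove (ii) for $\beta\in\cL$. By monotonicity, \eqref{subadd} and finitely many cutoff functions, we may assume that $\beta$ vanishes outside a ball $B$ with $\overline{2B}\subset O$. Compose the coefficients of both equations with the nearest point projection onto $\overline{2B}$. The two new equations have bounded drifts and the same function $p$ on all of $\R^n$. So (ii) follows from Lemma \ref{local}(c) and Proposition \ref{global}.

Assume (ii). Proposition \ref{tube} with $\Phi(y)=\xi^*y$, applied to both equations, gives $|1/p(z,\xi)-1/p'(z,\xi)|\le2\eta$ for every $\eta>0$. This is (i).

Clearly (ii) implies (iii). Suppose that (ii) fails for some $F$. After possibly exchanging the equations, we find $\beta_j\in\cL$ vanishing outside $F$, with $S_t\beta_j(x)=2^{-j}$ and $S'_t\beta_j(x)\ge j$. By \eqref{subadd}, the function $\sup_j\beta_j$ violates (iii).
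\end{proof}

\begin{xrem}
The matrix $\Sigma^{-1}Q$ does not determine the admissible data. It is the same for the pairs $(\Sigma,Q)=(I,\operatorname{diag}(1,2))$ and $(\operatorname{diag}(1,2),\operatorname{diag}(1,4))$, but at $\xi=(1,1)$ they give $p=\frac32$ and $p=\frac53$.
\end{xrem}

If $p_-=p_+$, Theorem \ref{main} shows that $S_t\beta(x)\asymp\|\beta\|_{p,B}$ for data vanishing outside a ball $B$. One may hope that a more general integral formula works when $p_-\ne p_+$. Let $\mu$ be a Borel measure on $B$. Let $F:B\times[0,\infty)\to[0,\infty]$ be measurable in the first variable and nondecreasing in the second, with $F(y,0)=0$. Put
\[
\|\beta\|_F=\inf\Bigl\{\lambda>0:\int F(y,\beta(y)/\lambda)\,\mu(dy)\le1\Bigr\}.
\]
This includes all Musielak--Orlicz norms.

\begin{thm}\label{sharp}
Let $B$ be a ball, and let $\beta$ range over the indicators of open subsets of $B$.
\begin{enumerate}[\rm(a)]
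\item Let $r$ be positive and continuous on $B$. If $S_t\beta(x)\le C\|\beta\|_{r,B}$ for all $\beta$, then $r\ge p_+$ on $B$. If $S_t\beta(x)\ge c\|\beta\|_{r,B}$ for all $\beta$, then $r\le p_-$ on $B$.
\item If $p_-(z)<p_+(z)$ for some $z\in B$, then $S_t\beta(x)\asymp\|\beta\|_F$ fails for every $F$ and $\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
We use Proposition \ref{tube} with $\Phi(y)=\xi^*y$ and $|\xi|=1$. The sets $E_\eps(z')$ are then slabs normal to $\xi$.

(a) Fix $z\in B$ and a small $\eta>0$. For small fixed $\delta$, the norm $\|\one_{E_\eps(z)}\|_{r,B}$ lies between $c\eps^{1/(r(z)-\eta)}$ and $C\eps^{1/(r(z)+\eta)}$. Compare this with the bounds $\eps^{1/p(z,\xi)\pm\eta}$. Let $\eps\to0$ and then $\eta\to0$, and optimize over $\xi$.

(b) Suppose that the equivalence holds. Choose unit vectors $\xi_\pm$ with $p(z,\xi_\pm)=p_\pm(z)$, and numbers $1/p_+(z)<d_2<d_1<1/p_-(z)$. Fix a small $\delta$. For small $\lambda>0$ put
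\[
M(\lambda)=\int_{B(z,\delta)}F(y,1/\lambda)\,\mu(dy).
\]

The ball $B(z,\delta)$ is covered by at most $C/\eps$ slabs of $B(z,2\delta)$ normal to $\xi_-$. By Proposition \ref{tube}, their indicators satisfy $\|\cdot\|_F\le C\eps^{d_1}$. For $\eps=c\lambda^{1/d_1}$ this is less than $\lambda$, so each slab contributes at most $1$ to the integral. Hence $M(\lambda)\le C\lambda^{-1/d_1}$.

The same ball contains at least $c/\eps$ disjoint slabs normal to $\xi_+$ whose indicators satisfy $\|\cdot\|_F\ge c\eps^{d_2}$. For $\eps=C\lambda^{1/d_2}$ this exceeds $\lambda$, so each slab contributes more than $1$. Hence $M(\lambda)\ge c\lambda^{-1/d_2}$. The two bounds are incompatible as $\lambda\to0$.
\end{proof}

Although there is no integral formula, the critical order of a singularity can still be computed.

\begin{thm}\label{manifold}
Let $M\subset\R^n$ be a compact $C^2$ submanifold without boundary and of positive codimension, possibly a point. With $d$ as in \eqref{dim}, put
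\[
d_M=\min_{z\in M}d\bigl(z,(T_zM)^\perp\bigr),\qquad M_\eps=\{y:\dist(y,M)<\eps\}.
\]
Then $S_t\one_{M_\eps}(x)=\eps^{d_M+o(1)}$ as $\eps\to0$. For $\beta=\dist(\cdot,M)^{-\alpha}$ with $\alpha>0$, the value $S_t\beta(x)$ is finite if $\alpha<d_M$ and infinite if $\alpha>d_M$.
\end{thm}

\begin{proof}
Near each of its points, $M$ is the zero set of a $C^2$ submersion $\Phi$ with $|\Phi|\asymp\dist(\cdot,M)$. Proposition \ref{tube} at a minimizing point gives the lower bound for $S_t\one_{M_\eps}(x)$. The same proposition, a finite covering of $M$ and \eqref{subadd} give the upper bound. The last assertion follows from monotonicity, \eqref{subadd} and the inequalities
\[
\beta\ge\eps^{-\alpha}\one_{M_\eps},\qquad\beta^q\le1+\sum_{j\ge0}2^{(j+1)\alpha q}\one_{M_{2^{-j}}}.\qedhere
\]
\end{proof}

For a point $z$ the threshold is $\Tr(\Sigma Q^{-1})(z)$. For example, if $\Sigma=I$ and $Q=\operatorname{diag}(1,3)$, it equals $\frac43$. The best constant powers only place it between $\frac23$ and $2$. We do not decide the borderline case $\alpha=d_M$ in general.

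\section{Extensions}

We return to the full equation \eqref{full} and allow measurable data. We assume $k\le1$, which includes time additive consumption with power utility. The absorbing case $k>1$, $\theta>0$ is not treated here, and neither is uniqueness for unbounded data.

\begin{thm}\label{solvability}
Assume A1, A3, $\theta\ge0$ and $k\le1$. Let $\beta:\R^n\to[0,\infty)$ be measurable and not almost everywhere zero, and put
\[
I_\pm(a)=\int\beta(y)^{p_\pm(y)}e^{-a|y|^2}dy,\qquad a>0.
\]
\begin{enumerate}[\rm(a)]
\item If $I_+(a)<\infty$ for some $a$, then for some $\delta>0$ equation \eqref{full} has a positive classical solution on $\R^n\times(T-\delta,T)$ with $G(\cdot,t)\to\beta$ almost everywhere as $t\to T$. If $I_+(a)<\infty$ for all $a$, such a solution exists on $\R^n\times[0,T)$.
\item If such a solution exists for some $\delta$, with any growth at infinity, then $I_-(a)<\infty$ for some $a$.
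\end{enumerate}
In particular, the condition is necessary and sufficient if $n=1$, or more generally if $A(x)$ is a scalar multiple of $\Sigma(x)$ at each $x$.
\end{thm}

\begin{proof}
We again use the time to maturity $s$. Let $\lambda=\|h\|_\infty$. If $G$ solves the full equation, then $e^{\lambda s}G$ is a supersolution of \eqref{eq}.

(b) Put $\tau=\delta/2$. For $0<s<\delta/4$, Lemma \ref{comparison} gives $S_\tau(G(\cdot,s))(0)\le e^{\lambda\tau}G(0,s+\tau)$. By Theorem \ref{main}, $\int G(\cdot,s)^{p_-}d\cN^{1/\nu}_{0,\tau}$ stays bounded as $s\to0$. Fatou's lemma gives the claim.

(a) Since $p_+/q$ is bounded and at least $1$, we can choose $\beta_j$ satisfying A2 such that
\[
\beta_j\to\beta\ \text{ a.e.},\qquad\int|\beta_j^q-\beta^q|^{p_+/q}e^{-a|y|^2}dy\to0 .
\]
Let $G_j$ be the solution with data $\beta_j$ given by \cite[Theorem 4.1]{Z}. For $\eta>0$ put $\lambda_\eta=\lambda+\theta(1-k)\eta^{k-1}$. On the set $\{G_j>\eta\}$, the function $e^{-\lambda_\eta s}G_j$ is a subsolution of \eqref{eq}. Lemma \ref{comparison} therefore gives
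\begin{equation}\label{sandwich}
e^{-\lambda s}S_s\beta_j\le G_j(\cdot,s)\le e^{\lambda_\eta s}\bigl((S_s\beta_j)^q+\eta^q\bigr)^{1/q}.
\end{equation}
Take $\nu$ from Theorem \ref{main} for the horizon $T+1$, and let $\delta=\min(T+1,(4a\nu)^{-1})$. By that theorem and \eqref{sandwich}, the $G_j$ are locally uniformly bounded above and away from zero on $\R^n\times(0,\delta)$. So a subsequence converges to a positive classical solution $G$. If $a$ is small, then $\delta>T$.

It remains to find the limit of $G$ as $s\to0$. Constants solve \eqref{eq}, so \eqref{subadd} and Theorem \ref{main} give
\[
\limsup_j\bigl|S_s\beta_j(x)^q-\beta(x)^q\bigr|\le K^q\,\bigl\|\beta^q-\beta(x)^q\bigr\|_{p_+/q,\,\cN^\nu_{x,s}}=:\omega(x,s).
\]
Almost every $x$ is a Lebesgue point of $|\beta^q-r|^{p_+/q}$ for all rational $r$. Since $\Theta_s(x)=x+O(s)$, the integrals of these functions against $\cN^\nu_{x,s}$ tend to their values at $x$. Letting $r\to\beta(x)^q$, we see that $\omega(x,s)\to0$ as $s\to0$. By \eqref{sandwich}, all limit points of $G(x,s)^q$ lie in $[\beta(x)^q,\beta(x)^q+\eta^q]$. Since $\eta$ is arbitrary, the proof is complete.
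\end{proof}

The second extension concerns the market \eqref{market} with $X_0=x$. Write $G^\beta$ for the solution with data $\beta$. The seller's indifference price of a bounded Lipschitz claim $\varphi(X_T)$ is
\[
\Pi(\varphi)=\frac1\gamma\log\frac{G^{\exp(\gamma\varphi)}(x,0)}{G^1(x,0)} .
\]
For a ball $B$, let $\mathcal C_B$ be the set of all Lipschitz claims $\varphi$ which vanish outside $B$. They may have any size and either sign.

\begin{cor}\label{price}
{\rm(a)} Let $n=1$, and let $\widehat\Pi(\varphi)$ be the unique root of
\[
\E\exp\Bigl(\gamma\bigl(1-\rho^2(X_T)\bigr)\bigl(\varphi(X_T)-\widehat\Pi(\varphi)\bigr)\Bigr)=1 .
\]
For every ball $B$ there is $C$ such that $|\Pi(\varphi)-\widehat\Pi(\varphi)|\le C/\gamma$ for all $\gamma>0$ and $\varphi\in\mathcal C_B$.

{\rm(b)} Let $n$ be arbitrary and fix $\gamma$. Two markets satisfy $\sup_{\varphi\in\mathcal C_B}|\Pi(\varphi)-\Pi'(\varphi)|<\infty$ for every ball $B$ if and only if they have the same function $\rho^2(\cdot,\cdot)$.
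\end{cor}

\begin{proof}
Let $\beta=e^{\gamma\varphi}$. By comparison, $|\gamma\Pi(\varphi)-\log S_T\beta(x)|\le2T\|h\|_\infty$. Take a Lipschitz function $\zeta$ with $\one_B\le\zeta\le\one_{2B}$. Since $\beta=1$ outside $B$, inequalities \eqref{crude} and \eqref{subadd} give
\begin{equation}\label{split}
S_T\beta(x)\asymp1+S_T(\zeta\beta)(x).
\end{equation}

(a) Let $\mu$ be the law of $X_T$. Then $e^{\gamma\widehat\Pi(\varphi)}=\|\beta\|_{p,\mu}\asymp1+\|\zeta\beta\|_{p,\mu}$. By \eqref{gauss}, $\mu$ is comparable on $2B$ with both Gaussian measures of Theorem \ref{main}. Hence $\|\zeta\beta\|_{p,\mu}\asymp S_T(\zeta\beta)(x)$. None of these constants depends on $\gamma$.

(b) Sufficiency follows from \eqref{split} and Theorem \ref{classification}. For necessity, let $\beta_0\in\cL$ vanish outside $B$, take $e^{\gamma\varphi}=1+j\beta_0$, and let $j\to\infty$. By homogeneity we obtain condition (ii) of Theorem \ref{classification}, and hence $p\equiv p'$.
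\end{proof}

\begin{thebibliography}{99}

\bibitem{Aro} D. G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.

\bibitem{BE} P. Barrieu, N. El Karoui, \emph{Monotone stability of quadratic semimartingales with applications to unbounded general quadratic BSDEs}, Ann. Probab. 41 (2013), 1831--1863.

\bibitem{BH} P. Briand, Y. Hu, \emph{BSDE with quadratic growth and unbounded terminal value}, Probab. Theory Related Fields 136 (2006), 604--618.

\bibitem{DM} F. Delarue, S. Menozzi, \emph{Density estimates for a random noise propagating through a chain of differential equations}, J. Funct. Anal. 259 (2010), 1577--1630.

\bibitem{DHHR} L. Diening, P. Harjulehto, P. H\"ast\"o, M. R\r{u}\v{z}i\v{c}ka, \emph{Lebesgue and Sobolev Spaces with Variable Exponents}, Lecture Notes in Math. 2017, Springer, 2011.

\bibitem{FSo} W. H. Fleming, H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

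\bibitem{FMS} C. Frei, S. Malamud, M. Schweizer, \emph{Convexity bounds for BSDE solutions, with applications to indifference valuation}, Probab. Theory Related Fields 150 (2011), 219--255.

\bibitem{FS} C. Frei, M. Schweizer, \emph{Exponential utility indifference valuation in two Brownian settings with stochastic correlation}, Adv. in Appl. Probab. 40 (2008), 401--423.

\bibitem{Hen} V. Henderson, \emph{Valuation of claims on nontraded assets using utility maximization}, Math. Finance 12 (2002), 351--373.

\bibitem{HIM} Y. Hu, P. Imkeller, M. M\"uller, \emph{Utility maximization in incomplete markets}, Ann. Appl. Probab. 15 (2005), 1691--1712.

\bibitem{HLT} Y. Hu, G. Liang, S. Tang, \emph{Exponential utility maximization and indifference valuation with unbounded payoffs}, arXiv:1707.00199.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

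\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LR} P.-L. Lions, J.-C. Rochet, \emph{Hopf formula and multitime Hamilton--Jacobi equations}, Proc. Amer. Math. Soc. 96 (1986), 79--84.

\bibitem{MPZ} S. Menozzi, A. Pesce, X. Zhang, \emph{Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift}, J. Differential Equations 272 (2021), 330--369.

\bibitem{MZ} M. Musiela, T. Zariphopoulou, \emph{An example of indifference prices under exponential preferences}, Finance Stoch. 8 (2004), 229--239.

\bibitem{Pham} H. Pham, \emph{Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints}, Appl. Math. Optim. 46 (2002), 55--78.

\bibitem{Tru} N. S. Trudinger, \emph{Pointwise estimates and quasilinear parabolic equations}, Comm. Pure Appl. Math. 21 (1968), 205--226.

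\bibitem{Wang} F.-Y. Wang, \emph{Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds}, Ann. Probab. 39 (2011), 1449--1467.

\bibitem{Zar} T. Zariphopoulou, \emph{A solution approach to valuation with unhedgeable risks}, Finance Stoch. 5 (2001), 61--82.

\bibitem{Z} D. Zawisza, \emph{On the parabolic equation for portfolio problems}, Banach Center Publ. 122 (2020).

\end{thebibliography}

\end{document}
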